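# On unavoidable oscillations in the constrained minimization of discontinuous functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Birgin, Krejić, and Martínez minimize a discontinuous function $f:\mathbb R^n\to\mathbb R$ through pointwise approximations, and recover the optimal value when these lie above $f$. We prove that a single sequence of continuous functions can yield the optimal value on every compact feasible set if and only if the level sets of $f$ avoid a configuration called a fan. Three affine pieces suffice to produce a fan. If $f$ is bounded, semialgebraic, and has a fan, convergence remains possible under a fixed number of polynomial constraints of degree $d$, but the computed values must oscillate. For the best sequence chosen from $f$ alone, the worst-case number of oscillations between two suitable levels has order $d^n$. We also consider all deterministic algorithms that use a global solver and finite-precision values of constraints imposed on a fixed compact semialgebraic domain. On the worst domain the optimal order is $d^q$, where $q\le n-1$ is determined by the level sets of $f$, and no such algorithm converges for all $C^\infty$ constraints.

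**Keywords** Discontinuous functions · Pointwise approximations · Smoothing · Lower bounds · Semialgebraic optimization

## 1 Introduction

Fixed charges, discounts, and logical rules give rise to objective functions with jumps, and the same objective often has to be minimized under many different constraints. We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to } x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is fixed and $\Omega$ ranges over nonempty compact sets.

Birgin, Krejić, and Martínez [2] replace $f$ with functions $f_k$ that converge to it pointwise. Write

$$v(\Omega)=\inf_\Omega f,\qquad v_k(\Omega)=\inf_\Omega f_k,$$

and call the sequence *exact on* $\Omega$ if $v_k(\Omega)\to v(\Omega)$. Their recovery of the optimal value [2, Theorems 2.3 and 2.4] and their justification of the stopping criterion [2, Theorem 3.2] both assume $f_k\ge f$. With continuous $f_k$, this forces $f=\inf_k f_k$ to be upper semicontinuous on $\Omega$. We ask which functions can be treated at all, and at what price.

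For discontinuous $f$, no rate of convergence of continuous approximations is uniform in $\Omega$, as singletons show. We therefore count how often a low value is announced and then withdrawn. Given $\alpha<\beta$, a sequence $\{w_k\}$ has $N$ *upcrossings* of $[\alpha,\beta]$ if there are indices $k_1<l_1<\dots<k_N<l_N$ with $w_{k_i}\le\alpha$ and $w_{l_i}\ge\beta$ for all $i$.

The answer depends on the following sets, defined for $a<b$:

$$A=\{f\le a\},\qquad B=\{f\ge b\},\qquad E=A\cap\overline B. \tag{2}$$

We say that $f$ has an *$(a,b)$-fan at* $p$ if $p\in B\cap\overline E$. Thus $p$ is a high point that is a limit of low points, each of which is a limit of high points. For semialgebraic $f$, let $q(f)$ be the largest local dimension $\dim_pE$ over all fans, and put $q(f)=0$ if there is no fan. For bounded semialgebraic $f$, the optimal worst-case numbers of upcrossings will be shown to be as follows.

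| Method and constraints | No fan | Some fan |
|---|---|---|
| Fixed sequence, arbitrary compact sets | $O(1)$ | no sequence is always exact |
| Fixed sequence, polynomials of degree $d$ | $O(1)$ | $\Theta(d^n)$ |
| Any algorithm, polynomials of degree $d$ | $O(1)$ | $\Theta(d^{q(f)})$, with $1\le q(f)\le n-1$ |
| Any algorithm, $C^\infty$ constraints | $O(1)$ | no algorithm always converges |

Here the feasible sets lie in a fixed ball, and the number of constraints is fixed. In the last two rows, algorithms are deterministic and use a global solver together with finite-precision evaluations of constraints imposed on a known compact semialgebraic set $T$. The upper bounds hold for all $\alpha<\beta$ and all $T$. The lower bounds hold for suitable choices that depend only on $f$. The first row needs no assumption on $f$.

Earlier convergence theory for smoothing rests mostly on lower semicontinuity and epi-convergence [4,9,14,17]. In particular, exact sequences for lower semicontinuous functions are classically obtained by monotone approximation from below. Piecewise functions and problems lacking lower semicontinuity are studied in [6,11], with emphasis on stationarity. To our knowledge, neither the characterization by fans nor the two exponents have appeared before.

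Several ideas are borrowed. The fan is modelled on the metric fan, the standard obstruction to local compactness [7]. The connection between oscillations of approximating sequences and iterated boundaries is developed by Kechris and Louveau [13], and counting changes of answer goes back to Putnam [16]. The two-parameter approximation in Theorem 2.3 follows an idea of Gabrielov and Vorobjov [10]. Lemma 2.1 is an elementary form of the alternation bound in [12].

Section 2 treats sequences chosen from $f$ alone, as in the examples of [2], and extends the justification of the stopping criterion. Section 3 treats algorithms that may adapt to the constraints. Examples are given in Sect. 4 and conclusions in Sect. 5.

**Notation** The norm is Euclidean, $\mathbb B_r=\{x:\|x\|\le r\}$, and $\operatorname{dist}(x,\emptyset)=\infty$. The number $\dim_pX$ is the dimension of $X\cap(p+\mathbb B_r)$ for small $r>0$. Limits may equal $-\infty$.

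## 2 Global results for a fixed sequence

**Assumption A1** *The functions $f_k:\mathbb R^n\to\mathbb R$ are continuous and converge to $f$ at every point of $\mathbb R^n$.*

For continuous functions, this is the same as exactness on singletons. We begin with the favorable case.

**Theorem 2.1** *If $f$ has no fan, there is a sequence of $C^\infty$ functions that is exact on every nonempty compact set. Moreover, for all $\alpha<\beta$ and $R>0$, the number of upcrossings of $[\alpha,\beta]$ by $\{v_k(\Omega)\}$ is bounded independently of the compact set $\Omega\subseteq\mathbb B_R$.*

*Proof* Enumerate the pairs of rationals $a_j<b_j$, and let $A_j,B_j,E_j$ be given by (2). Put $F_j=\overline{B_j}$ and $Z_j=\overline{E_j}$. Then $f>a_j$ on $F_j\setminus Z_j$, and $f<b_j$ outside $F_j$. Since there is no fan, $f<b_j$ also on $Z_j$.

Set $\delta_1=1$. Given $\delta_k>0$, consider for $j\le k$ the closed sets

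$$C_{jk}=\{x\in F_j:\operatorname{dist}(x,Z_j)\ge\delta_k\},\qquad D_{jk}=Z_j\cup\{x:\operatorname{dist}(x,F_j)\ge\delta_k\}.$$

There is a $C^\infty$ function $f_k$ such that

$$f_k>a_j\text{ on }C_{jk},\qquad f_k<b_j\text{ on }D_{jk}\qquad(j\le k). \tag{3}$$

Indeed, each $y$ has a neighborhood that meets only those of the $2k$ sets that contain $y$. The constant $f(y)$ satisfies (3) there, and a smooth partition of unity glues these constants together. By compactness, we can choose $0<\delta_{k+1}\le\delta_k/2$ so that each inequality in (3) also holds at all points of $\mathbb B_k$ within distance $\delta_{k+1}$ of the corresponding set.

Let $\Omega$ be compact. If $v(\Omega)\ge b_j$, then $\Omega\subseteq F_j\setminus Z_j$. Hence $\Omega\subseteq C_{jk}$ and $v_k(\Omega)>a_j$ for large $k$. If $v(\Omega)<a_j$, some point of $\Omega$ lies in $Z_j$ or outside $F_j$. Hence $v_k(\Omega)<b_j$ for large $k$. These two implications give exactness.

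Finally, let $\Omega\subseteq\mathbb B_R$ and choose $j$ with $\alpha<a_j<b_j<\beta$. Suppose that $i\ge\max\{j,R\}$, that $i+2\le k<l$, and that $v_i(\Omega),v_l(\Omega)\ge\beta$. Every $x\in\Omega$ then satisfies

$$\operatorname{dist}(x,Z_j)>\delta_{i+1}\ge2\delta_k,\qquad\operatorname{dist}(x,F_j)<\delta_l\le\delta_{k+1}.$$

A point of $F_j$ nearest to $x$ therefore belongs to $C_{jk}$, and so $f_k(x)>a_j$. Thus $v_k(\Omega)>\alpha$. It follows that there are at most two upcrossings with all indices at least $\max\{j,R\}$. □

A single fan destroys both conclusions, whatever approximations are used.

**Theorem 2.2** *Assume that $f$ has an $(a,b)$-fan at $p$, that $a<\alpha<\beta<b$, and that Assumption A1 holds.*

1. *There is a compact set $\Omega$ with $v(\Omega)\ge b$ and $v_k(\Omega)<\alpha$ for all large $k$.*
2. *For every integer $e\ge1$ there is a polynomial $g$ of degree at most $2e+2$, with $\nabla g\ne0$ on $\{g=0\}$, such that $\Omega=\{g\le0\}$ is a nonempty subset of $p+\mathbb B_1$ and $\{v_k(\Omega)\}$ has at least $\binom{n+e}{n}-1$ upcrossings of $[\alpha,\beta]$.*

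*Proof* Take $y_j\in E$ with $y_j\to p$, and indices $k_1<k_2<\cdots$ such that $f_k(y_j)<\alpha$ for $k\ge k_j$. Since $y_j\in\overline B$, there is $z_j\in B$ within distance $1/j$ of $y_j$ such that $f_k(z_j)<\alpha$ for $k_j\le k<k_{j+1}$. The set $\{p,z_1,z_2,\dots\}$ proves the first statement.

For the second, let $N=\binom{n+e}{n}$. Starting afresh from $z_0=p$ and $l_0=0$, we construct points $z_1,\dots,z_i\in B$ at distance less than $1$ from $p$, and indices $k_1<l_1<\dots<k_i<l_i$, such that

$$f_{k_r}(z_r)<\alpha,\qquad f_{l_r}(z_s)>\beta\qquad(1\le r\le i,\ 0\le s\le i). \tag{4}$$

Given these, the open set

$$O=\{x:\|x-p\|<1,\ f_{l_r}(x)>\beta\text{ for }1\le r\le i\}$$

contains $p$, and hence a point $y\in E$. Choose $k_{i+1}>l_i$ with $f_{k_{i+1}}(y)<\alpha$. Next choose $z_{i+1}\in B\cap O$ so near $y$ that $f_{k_{i+1}}(z_{i+1})<\alpha$. By Assumption A1, some $l_{i+1}>k_{i+1}$ satisfies $f_{l_{i+1}}>\beta$ at $z_0,\dots,z_{i+1}$. This completes the induction step.

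Stop at $i=N-1$. The determinant for interpolation at $N$ points by polynomials of degree at most $e$ is a nonzero polynomial in those points. After a small perturbation that preserves (4) and $\|z_s-p\|<1$, we may therefore assume that there are polynomials $L_s$ of degree at most $e$ with $L_s(z_r)=\delta_{sr}$ and $\sum_sL_s=1$. The polynomial

$$Q(x)=\sum_{s=0}^{N-1}L_s(x)^2\|x-z_s\|^2$$

vanishes at every $z_s$ and satisfies $Q(x)\ge N^{-1}\min_s\|x-z_s\|^2$.

Take $g=Q-\eta$, where $\eta>0$ is a small regular value of $Q$. Then $\Omega$ contains all the points $z_s$ and lies within distance $\sqrt{N\eta}$ of them. For small $\eta$, (4) gives $v_{k_r}(\Omega)<\alpha$ and $v_{l_r}(\Omega)>\beta$ for $1\le r<N$. □

**Corollary 2.1** *A function $f:\mathbb R^n\to\mathbb R$ admits a sequence of continuous functions that is exact on all nonempty compact sets if and only if it has no fan.*

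We now show that the order $d^n$ is attained. The following standard facts will be used here and in Sect. 3. See [3,8] for (F1)–(F4), [5, Chap. 9] for (F5), and [15] for (F6).

- **(F1)** Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. A semialgebraic set has a finite partition into cells, which are locally closed semialgebraic sets homeomorphic to open cubes. The cells can be chosen so that a given semialgebraic function is continuous on each. A compact semialgebraic set has a semialgebraic triangulation compatible with any finitely many semialgebraic subsets.
- **(F2)** If $X$ is semialgebraic of dimension $q\ge0$, then $\dim(\overline X\setminus X)<q$, the Zariski closure of $X$ has dimension $q$, and some coordinate projection of $X$ to $\mathbb R^q$ has nonempty interior.
- **(F3)** A real semialgebraic function of $s$ is $O(s^M)$ as $s\to\infty$, for some $M$.
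- **(F4)** If $u,w$ are continuous semialgebraic functions on a compact semialgebraic set and $w=0$ implies $u=0$, then $|u|^\nu\le C|w|$ for some $C$ and some integer $\nu\ge1$.
- **(F5)** The restrictions of the polynomials of degree at most $d$ to a fixed real algebraic set of dimension $q$ form a space of dimension $O(d^q)$.
- **(F6)** For every semialgebraic family of subsets of $\mathbb R^D$ there is $C$ such that the points of $\mathbb R^D$ have at most $CM^D$ patterns of membership in any $M$ sets of the family.

**Lemma 2.1** *Every sequence $\{Y_k\}$ in a semialgebraic family of subsets of $\mathbb R^D$ has a subsequence along which*

$$\bigcap_{i=1}^{D+1}(Y_{k_i}\setminus Y_{l_i})=\emptyset\quad\text{whenever }k_1<l_1<\dots<k_{D+1}<l_{D+1}.$$

*Proof* Call $k_1<l_1<\dots<k_N<l_N$ alternating if $\bigcap_i(Y_{k_i}\setminus Y_{l_i})\ne\emptyset$. Fix $N$ with $2^N>CN^D$, where $C$ is given by (F6). By Ramsey's theorem, after passing to a subsequence and relabelling, either all increasing $2N$-tuples are alternating or none is.

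Suppose that all are. Given $J\subseteq\{1,\dots,N\}$, take $(k_i,l_i)=(3i-1,3i)$ for $i\in J$, and $(k_i,l_i)=(3i-2,3i-1)$ otherwise. We obtain a point that lies in $Y_{3i-1}$ exactly for $i\in J$. This gives $2^N$ patterns and contradicts (F6). Hence no $2N$-tuple is alternating.

Apply Ramsey's theorem again, and suppose that all increasing $2(D+1)$-tuples of the new subsequence are alternating. For $\theta\in\mathbb R^D$ put $J_\theta=\{i\le M:\theta\in Y_{2i-1}\setminus Y_{2i}\}$. There are at most $C(2M)^D$ such sets, each with fewer than $N$ elements. Every $(D+1)$-element subset of $\{1,\dots,M\}$ lies in one of them. Thus $\binom M{D+1}\le2^NC(2M)^D$, which fails for large $M$. □

**Theorem 2.3** *Let $f$ be semialgebraic. There is a sequence of $C^\infty$ functions that is exact on every nonempty compact semialgebraic set and has the following property. For all $\alpha<\beta$ there is a constant $C$ such that, whenever a nonempty compact set $\Omega$ is defined by $m$ inequalities $g_i\le0$ with polynomials of degree at most $d$, the sequence $\{v_k(\Omega)\}$ has at most $2m\binom{n+d}{n}+C$ upcrossings of $[\alpha,\beta]$.*

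*Proof* Partition $\mathbb R^n$ into cells $P_i$ on which $f$ is continuous, and put

$$K_s=\bigcup_i\{y\in\overline{P_i}\cap\mathbb B_s:\operatorname{dist}(y,\overline{P_i}\setminus P_i)\ge1/s\}.$$

Each term is a compact subset of $P_i$, so $f$ is continuous on $K_s$. Since the cells are locally closed, $K_s$ increases to $\mathbb R^n$ as $s\to\infty$. For large $s$ and $t\ge0$, define

$$F_{s,t}(x)=\min_{y\in K_s}\{f(y)+t\|x-y\|\}.$$

Let $\Omega$ be nonempty, compact, and semialgebraic. Since $F_{s,t}\le f$ on $K_s$, we have $\limsup_s\min_\Omega F_{s,2^s}\le v(\Omega)$. If $c<v(\Omega)$, the compact set $K_s\cap\{f\le c\}$ is disjoint from $\Omega$. Hence

$$t(s)=\inf\{t\ge0:\min_\Omega F_{s,t}\ge c\}$$

is finite. This function is semialgebraic, so $t(s)<2^s$ for large $s$ by (F3). Therefore $\min_\Omega F_{s,2^s}\to v(\Omega)$.

Enumerate the rationals as $c_1,c_2,\dots$. Given $m,d,j$, let $D=m\binom{n+d}{n}$, and let $Y_s\subseteq\mathbb R^D$ consist of the coefficient vectors of the constraints whose feasible set meets $\{F_{s,2^s}<c_j\}$. These sets belong to one semialgebraic family, with parameters $(s,t)$.

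We choose integers $s_1<s_2<\cdots$ by diagonalization. At stage $k$, apply Lemma 2.1 to the infinite set of remaining integers, once for each triple with $m,d,j\le k$, and take $s_k$ from what remains. Let $f_k$ be a mollification of the Lipschitz function $F_{s_k,2^{s_k}}$ with uniform error below $1/k$. Exactness is preserved.

Fix $j$ with $\alpha<c_j<\beta$, and an integer $C\ge j$ with $1/C<\min\{c_j-\alpha,\beta-c_j\}$. For $k\ge C$, the coefficient vector of $\Omega$ lies in $Y_{s_k}$ if $v_k(\Omega)\le\alpha$, and outside $Y_{s_k}$ if $v_k(\Omega)\ge\beta$. So at most $D$ upcrossings have all their indices at least $\max\{m,d,C\}$. Since $m,d\le D$, the total is at most $2D+C$. □

Exactness also justifies the stopping criterion of [2]. For $\Omega=\{h=0,\ g\le0\}$, that criterion asks for $x$, $\lambda$, and $\mu\ge0$ such that

$$\max\Big\{\|\nabla f_k(x)+\nabla h(x)\lambda+\nabla g(x)\mu\|,\ \|h(x)\|,\ \|g(x)_+\|,\ \max_i\min\{\mu_i,-g_i(x)\}\Big\}\le\varepsilon. \tag{5}$$

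**Corollary 2.2** *Assume either that $f$ has no fan and $h,g$ are $C^1$, or that $f$ is semialgebraic and $h,g$ are polynomial. Let $\{f_k\}$ be given by Theorem 2.1 or Theorem 2.3, respectively. Then every local minimizer $\bar x$ of $f$ on $\Omega$ is the limit of points $x^k$ that satisfy (5) with tolerances $\varepsilon_k\to0$.*

*Proof* Take $r>0$ such that $\bar x$ minimizes $f$ on $K=\Omega\cap(\bar x+\mathbb B_r)$. Let $z^k$ minimize $f_k+\|\cdot-\bar x\|^2$ on $K$. Then

$$\|z^k-\bar x\|^2\le f_k(\bar x)-v_k(K)\to0.$$

For large $k$, the point $z^k$ is thus a local minimizer on $\Omega$ of this $C^1$ function. Local minimizers of $C^1$ problems satisfy the approximate KKT condition [1]. That is, some $x^k$ within distance $1/k$ of $z^k$ satisfies (5) for $f_k+\|\cdot-\bar x\|^2$ with tolerance $1/k$. Take $\varepsilon_k=1/k+2\|x^k-\bar x\|$. □

**Remarks** Upper semicontinuous functions have no fan, because $E=\emptyset$. Lower semicontinuous functions have none, because $\overline E\subseteq A$. The same holds if the restrictions of $f$ to a closed set $C$ and to its complement are continuous: then $E\subseteq C$, and again $\overline E\subseteq A$.

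The values $f_k(x^k)$ computed by [2, Algorithm 2.1] differ from $v_k(\Omega)$ by at most a prescribed null sequence. The bounds above therefore apply to them as well, after a slight change of $\alpha,\beta$ and up to an additive constant.

## 3 Adaptive algorithms and the optimal exponent

One may hope to avoid Theorem 2.2 by adapting the approximations to the constraints, or by abandoning smoothing. We now determine how much can be gained.

Throughout this section $f$ is semialgebraic. At a fan we have $p\in\overline E\setminus E$ and $E\subseteq\overline B\setminus B$, so $1\le\dim_pE\le n-1$ by (F2).

Fix a compact semialgebraic set $T$. An *instance* is a $C^\infty$ map $g:\mathbb R^n\to\mathbb R^m$ for which $\Omega_g=\{x\in T:g(x)\le0\}$ is nonempty. An *algorithm* is deterministic, has unlimited computing power, and knows $f$, $T$, $m$, and any degree bound. It learns about $g$ through two kinds of questions.

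- **(Q1)** It chooses a point and $\varepsilon>0$, and receives the value there of $g$, or of a chosen derivative of $g$, with error less than $\varepsilon$.
- **(Q2)** It chooses a continuous function $F$ and $\varepsilon>0$, and receives $x\in\Omega_g$ with $F(x)<\min_{\Omega_g}F+\varepsilon$.

The algorithm outputs estimates $w_1,w_2,\dots$, each after finitely many questions. It *solves* an instance if $w_k\to v(\Omega_g)$ for all valid answers. Question (Q2) is the subproblem of [2, Algorithm 2.1], so that algorithm is included, even with adaptively chosen $f_k$.

The lower bounds will hold for well-behaved constraints. For $m=1$, call $g$ *regular* if $\{x\in T:g(x)<0\}$ is dense in $\Omega_g$.

**Theorem 3.1** *Assume that the semialgebraic function $f$ has an $(a,b)$-fan at $p$ with $\dim_pE=q$, and let $a<\alpha<\beta<b$. There are a compact semialgebraic set $T$ and $c>0$ such that the following statements hold for $m=1$.*

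1. *For all large $d$, every algorithm that solves the regular polynomial instances of degree at most $d$ makes at least $c\,d^q$ upcrossings of $[\alpha,\beta]$ on one of them, for some valid answers.*
2. *No algorithm guarantees $\liminf_kw_k=v(\Omega_g)$ on all regular $C^\infty$ instances.*

We need three lemmas. Closeness of instances refers to locally uniform convergence of all derivatives. A valid answer is called *strict* if it answers (Q1), or if it answers (Q2) with $g(x)<0$. On a regular instance every question has a strict answer.

**Lemma 3.1** *A finite list of strict answers for $g$ is also a list of strict answers for every instance sufficiently close to $g$.*

*Proof* This is clear for (Q1). A point $x\in T$ is a strict answer to (Q2) exactly when $g(x)<0$ and $g>0$ on the compact set $\{y\in T:F(y)\le F(x)-\varepsilon\}$. Both conditions are open. □

In the next two lemmas the hypotheses of Theorem 3.1 hold, and we translate so that $p=0$.

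**Lemma 3.2** *There are a compact semialgebraic set $T$, a polynomial $\phi$ that is nonnegative on $T$, and an integer $\nu\ge1$ such that $S=T\cap\{\phi=0\}$ contains $0$ and $\dim_0S=q$. Moreover, for every $C^\infty$ function $Q\ge0$ on $\mathbb R^n$ with $Q(0)=0$, the instance*

$$g_Q=Q^\nu-\phi$$

*has the following properties.*

1. *Its optimal value is at most $a$ if $Q$ has a zero in $S\setminus\{0\}$, and at least $b$ otherwise.*
2. *The instance $g_{sQ}$ is regular for all but countably many $s>0$.*

*Proof* Choose $r>0$ with $\dim(E\cap\mathbb B_r)=q$. Write the Zariski closure of this set as $V=\{\phi=0\}$, with $\phi$ a sum of squares. Then $0\in V$ and $\dim V=q$.

Triangulate $\mathbb B_r$ compatibly with $E$, $B$, $V$, and $\{0\}$. Some open $q$-simplex $\sigma\subseteq E$ has $0$ as a vertex. The points of $\sigma$ near $0$ lie in the closure of $B\cap\mathbb B_r$, so $\sigma$ is a face of an open simplex $\tau\subseteq B$. It is a proper face because $A\cap B=\emptyset$. Hence $\dim\tau>q$ and $\tau\cap V=\emptyset$.

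Choose a closed $q$-simplex $\sigma'\subset\sigma$ and a point $z\in\tau$. Taking convex combinations in the simplicial complex, put

$$S=\operatorname{conv}(\{0\}\cup\sigma'),\qquad\gamma(y,t)=(1-t)y+tz,\qquad T=\gamma(S\times[0,1]).$$

Then $S\setminus\{0\}\subseteq\sigma\subseteq A$ and $T\setminus S\subseteq\tau\subseteq B$. Also $S=T\cap V$ and $\dim_0S=q$. The feasible points of $g_Q$ in $S$ are precisely the zeros of $Q$ in $S$. Since $0\in B$, the first property follows.

The function $\phi(\gamma(y,t))$ vanishes only for $t=0$. By (F4), there are $\nu$ and $C$ such that, with the norm of the original space $\mathbb R^n$,

$$\|\gamma(y,t)-y\|^\nu\le C\phi(\gamma(y,t))\quad\text{on }S\times[0,1]. \tag{6}$$

Let $y$ be feasible for $g_{sQ}$. If $y\in S$, then $Q(y)=0$ and $Q(x)=O(\|x-y\|^2)$. By (6), $g_{sQ}(\gamma(y,t))<0$ for small $t>0$, so $y$ is a limit of strictly feasible points.

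If $y\notin S$ and $y$ is not such a limit, then $y$ is a local minimizer of $Q^\nu/\phi$ on $T\setminus S$, with value $s^{-\nu}$. A function has only countably many local minimum values, since each is its infimum over a member of a countable base. This proves the second property. □

The next lemma produces the exponent $q$.

**Lemma 3.3** *There is an integer $M\ge1$ with the following property. For every $e\ge1$ and $N=\binom{q+e}{q}-1$, there are polynomials $u_0=\|x\|^{2Me},u_1,\dots,u_N$ of degree at most $2Me$, all vanishing at $0$, such that for each $j\ge1$ some sequence of points $y\in S\setminus\{0\}$ satisfies*

$$u_j(y)\ne0,\qquad u_i(y)/u_j(y)\to0\quad\text{for all }i<j. \tag{7}$$

*Proof* By (F2), there is a coordinate projection $\pi$ to $\mathbb R^q$ such that $\pi(S\cap\mathbb B_r)$ has nonempty interior for every $r>0$. The supremum of the radii of the balls contained in this set is a positive semialgebraic function of $r$. By (F3), there is $M\ge1$ such that the set contains a closed ball of radius $r^M$ for all small $r$.

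Let $W_N$ be the $N$-dimensional space of polynomials $u=P\circ\pi$ with $\deg P\le e$ and $P(0)=0$. Fix $u\ne0$ in this space. For any center $\xi_0$, the top-degree coefficients of $\xi\mapsto P(\xi_0+r^M\xi)$ are those of $P$ multiplied by $r^{M\deg P}$. By equivalence of norms on the polynomials of degree at most $e$, there are $c_u>0$ and points $y_r\in S\cap\mathbb B_r$ with $|u(y_r)|\ge c_ur^{Me}$. Hence $y_r\ne0$ and

$$u_0(y_r)/u(y_r)\to0\quad\text{as }r\to0. \tag{8}$$

We now proceed downwards from $j=N$. Given $W_j\subseteq W_N$ of dimension $j\ge1$, choose a basis, and take a sequence satisfying (8) for its first element. Pass to a subsequence on which one basis element, which we call $u_j$, always has the largest absolute value, and on which the ratios of all basis elements to $u_j$ converge. Along this subsequence $u_0/u_j\to0$, and

$$W_{j-1}=\{u\in W_j:u/u_j\to0\}$$

has dimension $j-1$. The polynomials $u_{j-1},\dots,u_1$ chosen later belong to $W_{j-1}$, so (7) holds. □

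*Proof of Theorem 3.1* Take $T$ from Lemma 3.2. Let $\mathcal H_j$ consist of the sums $P_0^2+\dots+P_j^2$ in which $P_0,\dots,P_j$ span the same space as $u_0,\dots,u_j$. This class is closed under multiplication by positive constants. Its members vanish only at $0$, because the span contains $u_0$. Their instances therefore have optimal value at least $b$.

We show by induction that, for $0\le j\le N$, there is $Q\in\mathcal H_j$ such that $g_Q$ is regular and the algorithm makes $j$ upcrossings after a finite list of strict answers for $g_Q$. For $j=0$, take a suitable multiple of $u_0^2$.

Let $Q=\sum_{i<j}P_i^2\in\mathcal H_{j-1}$ be given. For $y$ in the sequence (7), put

$$Q'=\sum_{i<j}\Big(P_i-\frac{P_i(y)}{u_j(y)}\,u_j\Big)^2.$$

Then $Q'(0)=Q'(y)=0$, and $Q'\to Q$ along the sequence. By Lemmas 3.1 and 3.2, we can choose $y$, and $s$ near $1$, so that $g_{sQ'}$ is regular and all answers given so far remain strict. Its optimal value is at most $a$. Continue with strict answers for this instance until the algorithm produces a new estimate at most $\alpha$. This must happen, since the algorithm solves the instance.

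Next, $Q''=s'(sQ'+\eta^2u_j^2)$ belongs to $\mathcal H_j$ for all $s',\eta>0$. Choose $\eta$ small and $s'$ near $1$ so that $g_{Q''}$ is regular and all answers remain strict. Continue with strict answers until a new estimate is at least $\beta$. This completes the induction.

All instances used have degree at most $\max\{4\nu Me,\deg\phi\}$. Taking $e=\lfloor d/(4\nu M)\rfloor$ gives $N\ge c\,d^q$ for large $d$, which proves the first statement.

For the second, suppose that such an algorithm exists. Let $X$ be the set of nonnegative $C^\infty$ functions that vanish at $0$ together with all their derivatives. It is closed in $C^\infty(\mathbb R^n)$, and we give it a complete metric.

The functions $Q\in X$ that vanish near $0$ and have $g_Q$ regular are dense in $X$. To see this, multiply any member of $X$ by $\chi(x/r)$, where $\chi\ge0$ is smooth, equals $0$ on $\mathbb B_1$, and equals $1$ outside $\mathbb B_2$. By Taylor's theorem, the products converge to the original function as $r\to0$. Then rescale by Lemma 3.2. All these instances have optimal value at most $a$.

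We construct nonempty open sets $O_i\subseteq X$, with $O_0=X$, $\overline{O_i}\subseteq O_{i-1}$, and diameters tending to zero, together with finite lists of answers, each extending the previous one. For every $Q\in O_i$ we require:

- (a) the $i$th list is strict for $g_Q$ and produces at least $i$ estimates at most $\alpha$;
- (b) every feasible point is at distance less than $1/i$ from a point of $T$ where $g_Q<0$;
- (c) $Q>0$ on $\{x\in S:\|x\|\ge1/i\}$.

Given $O_{i-1}$, choose $Q$ in it from the dense set above, and extend the list by strict answers until a new estimate is at most $\alpha$. By Lemma 3.1, (a) holds on a neighborhood of $Q$. So does (b): finitely many open balls of radius $1/i$ with strictly feasible centers cover the feasible set, and $g_Q>0$ on the compact remainder of $T$. For small $\eta>0$ this neighborhood contains $Q+\eta\exp(-1/\|x\|^2)$, near which (c) also holds. Let $O_i$ be a sufficiently small ball about that function.

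By completeness, the sets $O_i$ have a common element $Q$. The instance $g_Q$ is regular by (b), and has optimal value at least $b$ by (c). By (a), it admits valid answers for which $\liminf_kw_k\le\alpha<b$. This is a contradiction. □

We turn to the matching upper bound. It rests on the observation that repeated changes of answer are caused only by the values of the constraints on an algebraic set of dimension $q(f)$.

**Lemma 3.4** *Let $a<b$, let $T$ be any compact semialgebraic set, and consider instances with $m$ polynomials of degree at most $d$, where $m,d\ge1$. There is a test that, in rounds $k=k_0,k_0+1,\dots$, asks finitely many questions and declares "low" or "high". It changes its declaration at most $Cm\,d^{q(f)}$ times, where $C$ depends only on $f,a,b$. If the final declaration is "low", then $v(\Omega_g)<b$. Otherwise $v(\Omega_g)\ge a$.*

*Proof* Partition $E$ into cells. Let $Z$ be the union of the closures of the cells of dimension greater than $q(f)$. By the definition of $q(f)$, we have $Z\cap B=\emptyset$. The other cells lie in an algebraic set $V$ of dimension at most $q(f)$. Consider the statements

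$$\Omega_g\not\subseteq\overline B,\qquad\Omega_g\cap Z\ne\emptyset,\qquad\Omega_g\cap V\cap A\ne\emptyset. \tag{9}$$

If one of them holds, then $v(\Omega_g)<b$. If none holds, then $\Omega_g\cap A=\emptyset$ and $v(\Omega_g)\ge a$. We maintain a guess for each statement, and declare "low" when at least one guess is "true". A statement whose set $B$, $Z$, or $V$ is empty is decided at once.

For the first statement, ask (Q2) with $F=-\operatorname{dist}(\cdot,B)$ and $\varepsilon=1/k$. Guess "false" until an answer lies outside $\overline B$. For the second, use $F=\operatorname{dist}(\cdot,Z)$ and $\varepsilon=1/k$. Guess "true" until the answer in some round $k$ has $F(x)\ge1/k$. Each of these guesses changes at most once and is eventually correct.

The third statement depends only on the restriction of $g$ to $V$. By (F5), this restriction is determined linearly by a vector $\theta\in\mathbb R^D$ of values of $g$ at fixed points, where $D=O(m\,d^{q(f)})$. The statement thus reads $\theta\in Y_0$ for a semialgebraic set $Y_0\subseteq\mathbb R^D$.

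Put $Y_{i+1}=\overline{Y_i}\setminus Y_i$. The closures $\overline{Y_i}$ decrease, and $Y_{D+1}=\emptyset$ by (F2). Since $Y_i=\overline{Y_i}\setminus Y_{i+1}$, a point lies in $Y_0$ exactly when it lies in an odd number of the sets $\overline{Y_0},\dots,\overline{Y_D}$.

In round $k$, use (Q1) to obtain $\theta_k$ with $\|\theta_k-\theta\|<1/k$. Guess that $\theta\in\overline{Y_i}$ until $\operatorname{dist}(\theta_k,Y_i)\ge1/k$ in some round. Each of these $D+1$ guesses changes at most once and is eventually correct. Their parity provides the third guess in (9). In all, the declaration changes at most $D+3$ times. □

Suppose that $f$ is bounded on $T$, and let $I$ be a compact interval of positive length containing $f(T)$. Form a binary tree of intervals with root $I$ at depth $0$. If $a<b$ are the trisection points of an interval $[l,u]$, its low child is $[l,b]$ and its high child is $[a,u]$. Attach to this interval the test of Lemma 3.4 for $(a,b)$.

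**Algorithm 3.1.** Initialize $k\leftarrow1$.

**Step 1.** Carry out round $k$ of the tests at all depths less than $k$.

**Step 2.** Descend $k$ levels from the root, following the current declarations. Output the midpoint $w_k$ of the interval reached.

**Step 3.** Increase $k$ by one and return to Step 1.

**Theorem 3.2** *Let $f$ be semialgebraic and bounded on the compact semialgebraic set $T$. Algorithm 3.1 solves every instance with $m$ polynomials of degree at most $d$. For all $\alpha<\beta$, it makes at most $Cm\,d^{q(f)}$ upcrossings of $[\alpha,\beta]$, where $C$ does not depend on $m$, $d$, the instance, or the answers.*

*Proof* Fix $r$. Once the tests at depths less than $r$ have reached their final declarations, the interval visited at depth $r$ contains $v(\Omega_g)$, by Lemma 3.4. It also contains $w_k$ and has length $(2/3)^r|I|$. Hence $w_k\to v(\Omega_g)$.

Now take $r$ with $(2/3)^r|I|<\beta-\alpha$. During any upcrossing with indices at least $r$, one of the $2^r-1$ tests at depths less than $r$ must change its declaration. Summing the bounds of Lemma 3.4 for these tests, and adding $r$, gives the result. □

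## 4 Examples

### 4.1 A linear problem whose approximations lead to the maximizer

On $\mathbb R^2$, consider the function with three affine pieces

$$f(x)=\begin{cases}0,&\text{if }x=0,\\-2,&\text{if }x_2=0\text{ and }x_1\ne0,\\-x_2,&\text{if }x_2\ne0.\end{cases}$$

It has a $(-2,-1)$-fan at the origin. Let

$$\Omega=\{x:\psi(x_1)\le x_2\le1\},$$

where $\psi\ge0$ is convex and $C^\infty$, and vanishes only at $0$. This set is compact and convex with nonempty interior, and $f=-x_2$ on it. Thus $v(\Omega)=-1$, and the origin is the unique *maximizer* of $f$ on $\Omega$.

The nested construction of [2, Sect. 4.2] gives the approximations

$$H_1\,[-2(1-H_2)-x_2H_2],\qquad H_1=\frac{\kappa\|x\|^2}{1+\kappa\|x\|^2},\qquad H_2=\frac{\kappa x_2^2}{1+\kappa x_2^2}.$$

They fail already for $\psi(t)=t^2$. At the feasible points $(\kappa^{-1/3},\kappa^{-2/3})$ we have $H_1\to1$ and $H_2\to0$ as $\kappa\to\infty$, so their values tend to $-2$.

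Theorem 2.3 provides a sequence that works for all polynomial $\psi$. No sequence works for all $\psi$. Indeed, under Assumption A1, choose $k_1<k_2<\cdots$ such that $f_k(1/j,0)<-3/2$ for $k\ge k_j$. Then choose decreasing numbers $h_j\in(0,1)$ such that $f_k(1/j,h_j)<-3/2$ for $k_j\le k<k_{j+1}$. Let $\chi$ be convex and $C^\infty$, zero on $(-\infty,0]$ and positive elsewhere, and put

$$\psi(t)=\sum_{i\ge1}c_i\,\chi(|t|-1/i).$$

Take $c_i>0$ so small that $c_i\chi(1)\le2^{-i}h_i$ and the series converges locally uniformly with all derivatives. Only the terms with $i>j$ contribute at $t=1/j$, so $\psi(1/j)\le h_j$. Therefore $v_k(\Omega)<-3/2$ for every $k\ge k_1$.

Suppose also that $f_k\to f$ locally uniformly off the line $x_2=0$, as the nested construction does. Then the iterates of [2, Algorithm 2.1] can have no limit point with $x_2>0$. They converge to the maximizer.

### 4.2 Every exponent occurs

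Let $1\le q\le n-1$ and $L=\mathbb R^q\times\{0\}\subset\mathbb R^n$. Put $f=0$ on $L\setminus\{0\}$ and $f=1$ elsewhere. For $0\le a<b\le1$ we have $E=L\setminus\{0\}$, so $q(f)=q$. The conclusions of Lemma 3.2 hold, by the same argument, for the box $T=[-1,1]^q\times[0,1]\times\{0\}$ with $\phi=x_{q+1}$ and $\nu=1$.

The case $q=1$ shows the largest gap. Under one polynomial constraint of degree $d$ on the unit ball, every fixed sequence satisfying Assumption A1 can be forced to make at least a constant times $d^n$ upcrossings of $[1/3,2/3]$. Algorithm 3.1 makes only $O(d)$ on the same instances.

## 5 Conclusions

The recovery of optimal values in [2] extends, with one smooth sequence serving all compact feasible sets, exactly to the functions without fans. For bounded semialgebraic functions with a fan, it survives under polynomial constraints, but no algorithm of Sect. 3 achieves it for all smooth constraints on all domains. In the polynomial case, fixing the approximations in advance raises the optimal worst-case number of upcrossings from order $d^{q(f)}$ to order $d^n$, a loss of at least a factor of order $d$.

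These bounds concern the behavior of the estimates, and no claim is made about the arithmetic cost of the constructions that attain them. Finite precision is essential in the first part of Theorem 3.1, since exact coefficients would allow the optimal value to be found by quantifier elimination. The optimal constants, and the optimal dependence on the number of constraints, remain open.
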